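# On the Equivalence of Private User Authentication and Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private authentication (PA), one of $K$ users proves to $N$ verifiers that he holds a valid key, and no $T$ verifiers together may learn which key it is. Kazempour, Mirmohseni and Aref obtain privacy either by correlating the keys or by using private information retrieval (PIR). We determine how far the first method can replace the second.

In the finite size regime we study their three-move model (queries, helper data, response). The queries are perfectly private given the keys, and up to half of the users may be deleted and then collude. Every such protocol with $\kappa$-bit keys, correlated in any way, and $c$ bits of communication yields a $T$-private $N$-server PIR scheme for $\Omega(K/\log\kappa)$ bits with communication $O(Nc\log^2\kappa)$. Conversely, PIR for $O(K/\log\kappa)$ bits suffices. For polynomial key length, constant errors and fixed $N$, the optimal communication lies, up to constant factors, between those of PIR for $K^{1-\epsilon}$ bits and for $K$ bits.

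In the asymptotic regime we fix $K$ and $N$, and allow any number of rounds and links between the verifiers. For perfect completeness and privacy, we find the optimal communication of one session as a function of the key correlation, up to an additive constant. With independent keys, the number of soundness bits per transmitted bit equals the PIR capacity. If the other users' keys must also stay secret, it equals the symmetric PIR capacity.

## 1 Introduction

A service often has to know that a request comes from one of its subscribers, but has no need to know from which one. Protocols for this task are well known under computational assumptions [2], [3]. Kazempour, Mirmohseni and Aref [1] formulated it information-theoretically. A certificate authority (CA) gives keys to the users and verification data to the verifiers. A user sends queries, receives helper data, and returns a secret that an attacker cannot compute.

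The protocols of [1] rest on two ideas. In the first, the keys are correlated, and the verifier tests what they have in common. In the second, which also appears in [5], the keys are independent and the user fetches his own helper data by private information retrieval (PIR) [4]. The figure of merit in [1] is the entropy of the keys. The communication needed in a session is not determined there.

Without anonymity, a user sends his name and a password. With anonymity, the natural question is whether he must pay for a private retrieval. There are reasons to think he need not. A PIR client knows nothing about an arbitrary database. A prover already knows his own entry, and the CA may design all entries jointly. His key may even be far longer than $K$ bits. Indeed, a key shared by all users makes the problem trivial, although nobody can then be deleted.

Much is known about PIR itself. Two servers can achieve subpolynomial communication [6], but need linear queries if their answers have constant length [7]. The capacities for long messages are known with colluding servers [8] and with database privacy [9], [10]. For one server, an $s$-bit client hint reduces the cost for an $n$-bit database to about $n/s$, and [16] proves matching lower bounds. Bounds of this form say nothing once $s\ge n$.

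Long correlated keys have been studied in broadcast encryption [11], which corresponds to one verifier and no query. The converses of [12]–[14] treat schemes without a broadcast or schemes of a combinatorial form, and [15] treats excluded users who do not collude. We know of no earlier reduction from PIR to private authentication.

**Our contributions.** We compare the two problems in two regimes.

In the *finite size regime*, we use the three-move model of [1], with queries that are perfectly private given the keys. We require that any set of up to $K/2$ colluding users can be deleted. Theorem 1 shows that keys of $\kappa$ bits reduce the problem to PIR on $\Theta(K/\log\kappa)$ bits, and no further, up to a factor $O(N\log^2\kappa)$ in communication. For polynomial $\kappa$ and fixed $N$, that factor becomes a constant if the database has $K^{1-\epsilon}$ bits. Nothing is assumed about the joint distribution of the keys or the encoding functions.

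In the *asymptotic regime*, $K$ and $N$ are fixed and the soundness error is $2^{-\lambda}$ with $\lambda$ large. Completeness and privacy are perfect, and any interaction is allowed, including among the verifiers. Theorem 2 gives the trade-off between communication and key entropy for one session. Theorem 3 treats independent keys that must remain secret from other users. The resulting capacities for independent keys are exactly those of PIR and symmetric PIR.

The main new step is Lemma 1, which finds a database inside any key distribution that supports deletion. It combines three familiar tools: conditionally independent copies [17], an attacker who learns as in [18], and exponential weights [19]. The passage from a sampling discrepancy to a retrieval scheme is in the spirit of [20]. Theorems 2 and 3 adapt the entropy arguments and codes of [8]–[10].

**Organization.** Section 2 gives the model and Section 3 the results. Section 4 contains the proofs. Section 5 compares the protocols and discusses the assumptions.

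*Notations:* $[K]=\{1,\dots,K\}$, and $C_B=(C_k)_{k\in B}$. Logarithms are binary and all alphabets are finite. Throughout, $K\ge2$ and $1\le T\le N$, and
$$\theta=T/N,\qquad \sigma=\theta+\theta^2+\dots+\theta^{K-1}.$$

## 2 Problem statement

In the *key distribution phase*, the CA draws $C=(C_1,\dots,C_K)$ from a distribution $P$ on $(\{0,1\}^\kappa)^K$ and gives $C_k$ to user $k$. In the *authentication phase*, a prover communicates with each verifier over a private link, and verifier 1 decides. The verifiers follow the protocol, but any $T$ of them may pool what they see. All parties are computationally unbounded.

### 2.1 Finite size regime

After the keys are distributed, a set $B\subset[K]$ with $|B|\le K/2$ is deleted. Everyone is told $B$ at no cost, and every function below may depend on it. A session follows [1].

**S1:** The prover computes queries $Q_1,\dots,Q_N$ from his index, his key and private coins. He sends $Q_n$ to verifier $n$.

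**S2:** The CA draws verification data $V$ from a distribution $P_B(\cdot\mid C)$ and distributes it. Different verifiers may receive different parts. We include the verifiers' coins in $V$.

**S3:** Verifier $n$ returns helper data $M_n$, a function of $(V,Q_n)$. Verifier 1 also computes a secret $S$ from $(V,Q_1)$.

**S4:** The prover sends an estimate $\hat S$ to verifier 1.

**S5:** Verifier 1 accepts if $\hat S=S$.

Messages have fixed lengths. The *cost* $c$ is the total length of the queries, the helper data and $\hat S$. There are three requirements for every $B$.

- *Completeness.* Each user $k\notin B$ is accepted with probability at least $3/4$.
- *Soundness.* An attacker who knows $C_B$ is accepted with probability at most $1/4$.
- *Privacy.* For every key vector in the support of $P$ and every set $\mathcal T$ of $T$ verifiers, the distribution of $Q_{\mathcal T}$ is the same for all $k\notin B$.

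The rest of a coalition's view is determined by $V$ and $Q_{\mathcal T}$ whenever $\hat S=S$. Its whole view is therefore private up to the completeness error.

**Definition 1.** $\mathrm{PA}(K,\kappa)$ is the least cost of such a protocol.

**Definition 2.** In a PIR scheme, $N$ servers hold the same $m$-bit string. A client sends one query to each server and receives one answer from each. For every string and index, he recovers the indexed bit with probability at least $2/3$. The distribution of any $T$ queries does not depend on the index. $\mathrm{PIR}(m)$ is the least total communication of such a scheme.

**Remark 1.** Privacy is conditioned on the keys because the verifiers receive the keys in the protocols of [1]. Hiding the keys does not remove this condition if keys are fixed and sessions must be perfectly unlinkable. Let $\mu_k$ be the probability, given $C$, that user $k$ produces a particular value of $Q_{\mathcal T}$. If the pairs of sessions $(k,k)$, $(k,j)$ and $(j,j)$ look alike, then $\mathbb E\mu_k^2=\mathbb E\mu_k\mu_j=\mathbb E\mu_j^2$. Hence $\mu_k=\mu_j$ almost surely.

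### 2.2 Asymptotic regime

Here a session is any protocol in which the order and lengths of the messages are fixed in advance. The CA may give the verifiers arbitrary correlated data for the session, and they may talk to each other. The cost $c$ counts all bits sent by the prover and the verifiers. Deletion is not required. The conditions are as follows.

- *Completeness.* Every user is accepted with probability one.
- *Soundness.* In one session, an attacker without a key is accepted with probability at most $2^{-\lambda}$.
- *Privacy.* Given the keys, the joint view of any $T$ verifiers has the same distribution for all users.

The normalized total key rate of [1] is $R=H(C)/(K\kappa)$. Appending unused random bits to the keys brings $R$ close to one, so we work with the *deficiency*
$$K\kappa-H(C)=K\kappa(1-R),$$
which this padding does not change. It is zero exactly when the keys are independent and uniform. By *capacity* we mean the limit of $\lambda/c$ for optimal protocols as $\lambda\to\infty$.

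## 3 Results

### 3.1 Finite size regime

**Theorem 1.** There is an absolute constant $A$ with the following property. Let $\kappa\ge2$ and $h\ge1$ be integers, and put
$$d=\big\lceil(8\kappa)^{1/h}\big\rceil,\qquad m=\Big\lfloor\frac K{2dh}\Big\rfloor .$$
If $m\ge1$, then in the model of Section 2.1,
$$\frac{\mathrm{PIR}(m)}{A\,N h^2}\;\le\;\mathrm{PA}(K,\kappa)\;\le\;A\cdot\mathrm{PIR}\Big(\Big\lceil \frac K{\lfloor\log\kappa\rfloor}\Big\rceil\Big). \tag{1}$$

**Remark 2.** For $h=\lceil\log 8\kappa\rceil$ we have $d=2$. The databases on the two sides of (1) then both have $\Theta(K/\log\kappa)$ bits.

**Corollary 1.** Fix $N$, $T$, $b>0$ and $0<\epsilon<1$. For $2\le\kappa\le K^b$,
$$\Omega\big(\mathrm{PIR}(\lceil K^{1-\epsilon}\rceil)\big)\le \mathrm{PA}(K,\kappa)\le O\big(\mathrm{PIR}(K)\big).$$

Thus upper and lower bounds transfer between the two problems. For example, [6] gives cost $K^{o(1)}$ with two non-colluding verifiers. In the other direction we obtain the following.

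**Corollary 2.** In the model of Section 2.1:

(a) If $T=N$, and in particular if there is one verifier, then $\mathrm{PA}(K,\kappa)=\Omega(K/\log^3\kappa)$ for $\kappa\ge2$.

(b) Let $N=2$ and $T=1$. If $\kappa$ is polynomial in $K$, and the helper data and secret have constant length, then the queries have $\Omega(K/\log^3K)$ bits.

### 3.2 Asymptotic regime

In the next two theorems, $O(1)$ depends only on $K$, $N$ and $T$.

**Theorem 2.** In the model of Section 2.2, every protocol with deficiency at most $\Gamma$ satisfies
$$c\;\ge\;\lambda+\sigma\cdot\max\Big\{0,\ \lambda-\frac{\Gamma}{K-1}\Big\}. \tag{2}$$
Some such protocol attains (2) up to an additive $O(1)$, with keys of $\lambda+O(1)$ bits. In particular, the capacity for independent uniform keys is
$$\big(1+T/N+\dots+(T/N)^{K-1}\big)^{-1}.$$

**Remark 3.** The last expression is the capacity of $T$-private PIR with $K$ messages [8]. For keys of $\lambda+O(1)$ bits and key rate $R\in[1/K,1]$, the optimal cost per soundness bit tends to
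$$1+\sigma\,\frac{KR-1}{K-1}.$$
It is linear in $R$ between a common key and independent keys.

**Theorem 3.** In the model of Section 2.2, let $T<N$ and let the keys be independent. Suppose also that the messages sent and received by a user are independent of the other users' keys. Then
$$c\ge\frac{N}{N-T}\,\lambda .$$
Some protocol attains this bound up to an additive $O(1)$, so the capacity is $1-T/N$.

That protocol is reusable and allows a different deleted set in each session. Suppose that an attacker holds the keys of a fixed set of users and runs $s$ sessions. With probability at least $1-s2^{-\lambda}$, he is rejected in every session in which all those users are deleted.

**Remark 4.** Both converses count only the prover's links. Both constructions use only $O(1)$ bits between the verifiers.

## 4 Proofs

### 4.1 Proof of Theorem 1 (finite size regime)

**Converse.** Fix a protocol of cost $c$. Let $p_B(k,x,v)$ be the probability that the honest prover's algorithm, run with index $k$ and key $x$, is accepted by verifiers holding $V=v$. The key $x$ need not be the one for which $v$ was generated. Where an algorithm is undefined, extend it arbitrarily.

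The following lemma fixes the deleted set and all the keys. It then encodes a string in the verification data alone, so that each bit favors one user of a pair.

**Lemma 1.** There are a set $B$ with $|B|\le K/2$, a key vector $y$ in the support of $P$, users $k_{j,0},k_{j,1}\notin B$ for $j\in[m]$, and a map $w\mapsto v(w)$ on $\{0,1\}^m$ with the following property. Write $p_{j,b}(w)=p_B(k_{j,b},\,y_{k_{j,b}},\,v(w))$. For independent uniform $w$ and $j$,
$$\mathbb E\big[p_{j,w_j}(w)-p_{j,1-w_j}(w)\big]\ge\frac1{8h}. \tag{3}$$

*Proof.* **Step 1: a tree of key vectors.** Take disjoint ordered blocks of $m$ users each: a block $G_0$, and blocks $G_{\ell,i}$ for $\ell\in[h]$ and $i\in[d]$. This is possible because $(dh+1)m\le K$.

Consider the $d$-ary tree of depth $h$. For a node $\nu=(\nu_1,\dots,\nu_\ell)$ other than the root, put
$$B_\nu=\bigcup_{r\le\ell}\ \bigcup_{i<\nu_r}G_{r,i},\qquad G_\nu=G_{\ell,\nu_\ell}.$$
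The sets $B_\nu$ increase along every path, and $|B_\nu|\le K/2$.

Draw a key vector $C^{\varnothing}$ from $P$ at the root. At each other node $\nu$, draw $C^\nu$ from $P$ conditioned on agreeing with the parent's vector on $B_\nu\cup G_\nu$. At each leaf $\omega$, draw $V^\omega$ from $P_{B_\omega}(\cdot\mid C^\omega)$. Every draw uses fresh coins. By induction, each $C^\nu$ has distribution $P$.

**Step 2: the deleted users can generate the earlier leaves.** Order the leaves lexicographically. We claim that for each leaf $\omega$,
$$(V^{\omega'})_{\omega'<\omega}\;\to\;C^\omega_{B_\omega}\;\to\;(C^\omega,V^\omega) \tag{4}$$
is a Markov chain.

Write $\omega|\ell$ for the ancestor of $\omega$ at depth $\ell$. Every earlier leaf lies in the subtree of an earlier sibling $\nu$ of some $\omega|\ell$. That subtree is generated from its own coins and from the coordinates $B_\nu\cup G_\nu$ of $C^{\omega|\ell-1}$.

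Since $\nu_\ell<\omega_\ell$, we have $B_\nu\cup G_\nu\subseteq B_{\omega|\ell}$. The coordinates in $B_{\omega|\ell}$ are kept at every step from $\omega|\ell-1$ down to $\omega$, and they belong to $B_\omega$. So the subtree is a function of $C^\omega_{B_\omega}$ and of coins not used on the path to $\omega$. This proves (4).

**Step 3: the root keys are often rejected at the leaves.** We use the exponential weights bound [19, Theorem 2.2]. Let $g_1,\dots,g_L:\mathcal X\to[0,1]$ be any functions. Draw $x_t$ with probability proportional to $\exp(\eta\sum_{s<t}g_s(x))$, where $\eta=\sqrt{8\ln|\mathcal X|/L}$. Then
$$\frac1L\sum_t\mathbb E\,g_t(x_t)\ \ge\ \max_x\frac1L\sum_t g_t(x)-\sqrt{\frac{\ln|\mathcal X|}{2L}} . \tag{5}$$

Fix $k\in G_0$. For each outcome of the tree, apply (5) to the functions $g_\omega(x)=p_{B_\omega}(k,x,V^\omega)$ on $\mathcal X=\{0,1\}^\kappa$. There are $L=d^h\ge8\kappa$ of them, so the square root is below $1/4$.

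The guess $x_\omega$ is drawn using only the earlier leaves. By (4), an attacker holding $C^\omega_{B_\omega}$ can produce a guess with the same joint distribution with $V^\omega$. He can then run the honest algorithm with that key. Soundness gives $\mathbb E\,g_\omega(x_\omega)\le1/4$. The maximum in (5) is at least the value at $x=C_k^\varnothing$. Taking expectations,
$$\frac1L\sum_\omega\mathbb E\,p_{B_\omega}(k,C^\varnothing_k,V^\omega)\le\frac12\qquad(k\in G_0). \tag{6}$$

**Step 4: locating the drop.** Steps 1–3 hold for every choice of blocks. Now choose the blocks uniformly at random, and include this choice in all expectations. For a leaf $\omega$, a depth $\ell$ and a block $G$, define
$$F_\omega(\ell,G)=\mathbb E\ \frac1m\sum_{k\in G}p_{B_\omega}\big(k,\,C^{\omega|\ell}_k,\,V^\omega\big).$$
By (6), some leaf has $F_\omega(0,G_0)\le1/2$. Completeness gives $F_\omega(h,G_0)\ge3/4$. So for some $\ell\in[h]$,
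$$F_\omega(\ell,G_0)-F_\omega(\ell-1,G_0)\ge\frac1{4h}.$$

Let $G=G_{\omega|\ell}$. The keys of this block are kept between depths $\ell-1$ and $\ell$, so $F_\omega(\ell,G)=F_\omega(\ell-1,G)$. Hence at least one of
$$F_\omega(\ell,G_0)-F_\omega(\ell,G),\qquad F_\omega(\ell-1,G)-F_\omega(\ell-1,G_0) \tag{7}$$
is at least $1/(8h)$. This difference compares $G_0$ and $G$ under a single key vector $Y$, which is $C^{\omega|\ell}$ or $C^{\omega|\ell-1}$. Call the block that appears with the positive sign *favored*.

**Step 5: the database.** Pair the $j$-th user of $G_0$ with the $j$-th user of $G$, and name them $k_{j,0}<k_{j,1}$. Define $w_j$ by requiring that $k_{j,w_j}$ lie in the favored block.

For every choice of blocks, $Y$ has distribution $P$. Thus $Y$ is independent of the blocks. Condition on $Y$, on the unordered pairs, and on all blocks other than $G_0$ and $G$. Under this conditioning, $w$ is still uniform. The set $B_\omega$ is fixed, because it is a union of other blocks.

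Choose values of the conditioned variables for which the difference in (7) remains at least $1/(8h)$. These values define $y$, $B$ and the pairs. Finally, for each $w$, let $v(w)$ be a value of $V^\omega$ that maximizes the difference. This gives (3). ∎

*From Lemma 1 to retrieval.* The set $B$, the vector $y$, the pairs and the map $v$ are public constants of the following scheme. Servers holding $w$ act as verifiers with data $v(w)$, and server 1 appends $S$ to its answer.

To retrieve $w_j$, the client picks a uniform bit $b$ and runs the prover's algorithm for user $k_{j,b}$ with key $y_{k_{j,b}}$. He does not send $\hat S$. He outputs $b$ if $\hat S=S$, and $1-b$ otherwise. His success probability is
$$\tfrac12\,p_{j,w_j}(w)+\tfrac12\big(1-p_{j,1-w_j}(w)\big).$$
By (3), its average over $w$ and $j$ is at least $\frac12+\gamma$, where $\gamma=1/(16h)$. The communication is $c$.

The queries are those of an undeleted user under the key vector $y$, and they are produced before any server speaks. So any $T$ of them have a distribution that does not depend on $(j,b)$. This is the only use of privacy.

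*Every database and every index.* Identify $[m]$ with $\mathbb Z_m$. Let a public seed consist of a uniform mask $e\in\{0,1\}^m$ and a uniform shift $r$. Servers holding $u$ use the string $w_j=u_{j-r}\oplus e_j$. To obtain $u_i$, the client retrieves $w_{i+r}$ and adds $e_{i+r}$. For every $(u,i)$, the pair $(w,i+r)$ is uniform, so he succeeds with probability at least $\frac12+\gamma$. A majority of $O(h^2)$ independent runs has error at most $1/4$.

We remove the public randomness by Newman's argument [21]. Sample $O(m)$ seeds for the repeated scheme. By Hoeffding's inequality and a union bound over the $m2^m$ pairs $(u,i)$, some such list gives error at most $1/3$ for every pair. The client picks a uniform seed from this list and sends its position to each server. Privacy holds for each fixed seed. Therefore
$$\mathrm{PIR}(m)\le O(h^2c)+N(\log m+O(1)). \tag{8}$$

It remains to bound $\log m$. The table of all the servers' answers to all possible queries, in one run, has at most $c2^c\le4^c$ bits. From this table one can guess the bits of a uniform $w$ with average success at least $\frac12+\gamma$. Fano's inequality and the concavity of the binary entropy $H_2$ give
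$$4^c\ \ge\ m\big(1-H_2(\tfrac12+\gamma)\big)\ \ge\ 2\gamma^2m. \tag{9}$$
So $\log m\le2c+2\log(16h)$. Since $c\ge1$, (8) gives $\mathrm{PIR}(m)=O(Nh^2c)$.

**Achievability.** We combine PIR with the subset keys of broadcast encryption [11], [13].

1) *Key distribution phase.* Split the users into $\lceil K/g\rceil$ groups of at most $g=\lfloor\log\kappa\rfloor$ users. Each nonempty subset of a group gets an independent uniform two-bit pad, which is given to its members. A key has at most $2\cdot2^{g-1}\le\kappa$ bits.

2) *Authentication phase.* The CA draws a uniform two-bit secret $S$ and forms a table with one entry per group. The entry is $S$ plus the pad of the set of undeleted members of the group, or zero if that set is empty. Every verifier receives the table, and verifier 1 also receives $S$. The prover retrieves the two bits of his group's entry by PIR, with a constant number of repetitions so that each has error at most $1/8$. He removes the pad and returns the result.

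Completeness and privacy follow from those of the PIR scheme. No deleted user holds a pad that is used in the table. Hence $S$ is independent of the table and $C_B$, and an attacker succeeds with probability at most $1/4$. The cost is as stated in (1). ∎

**Remark 5.** With $\lambda$-bit pads and an error-free PIR scheme, this construction has perfect completeness, perfect privacy of the whole view, and soundness error $2^{-\lambda}$. It uses $\lambda$ retrievals and keys of $\lambda2^{g-1}$ bits.

### 4.2 Proofs of Corollaries 1 and 2

For Corollary 1, take $h=\lceil2b/\epsilon\rceil$. Then $d=O(K^{\epsilon/2})$, so $m\ge K^{1-\epsilon}$ for large $K$. The function $\mathrm{PIR}$ is nondecreasing, and (1) gives both bounds.

For Corollary 2, take $h=\lceil\log8\kappa\rceil$, so that $m=\lfloor K/(4h)\rfloor$. We may assume $m\ge1$, since otherwise the claims are trivial.

(a) The whole query tuple has the same distribution for all $(j,b)$. From one query tuple and its answers, one can therefore run the decoder for any $j$, by sampling the client's coins conditioned on the queries. The queries are independent of $w$, and the answers have at most $c$ bits. As in (9), $c\ge2\gamma^2m=\Omega(K/h^3)$.

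(b) Apply Newman's argument to a single run, with a list of $O(mh^2)$ seeds. This gives success probability at least $\frac12+\frac\gamma2$ for every database and index. The answers have constant length, and the queries grow by $O(\log K)$ bits. By [7], a two-server scheme for $m$ bits with constant-length answers and success probability $\frac12+\delta$ has queries of $\Omega(\delta^2m)$ bits. Since $h=O(\log K)$, the claim follows. ∎

### 4.3 Proof of Theorem 2 (asymptotic regime)

**Converse.** Let $\tau^{[k]}$ be the transcript on the prover's $N$ links when the prover is user $k$. Let $\tau^{[k]}_{\mathcal T}$ be its part on the links to the verifiers in $\mathcal T$.

**Lemma 2.** For all users $k,k'$ and every $J\subseteq[K]$,
$$I(C_k;\tau^{[k]})\ge\lambda,\qquad H(\tau^{[k]}\mid C_J)\ge\theta\,H(\tau^{[k']}\mid C_J).$$

*Proof.* Consider an attacker who draws each prover message from its conditional distribution in $\tau^{[k]}$, given the preceding messages on the prover's links. He needs no key. Compare the joint distribution of the keys, the verifiers' data and all messages in the honest session with that in the attack. The factors contributed by the CA and the verifiers are the same in both. So the divergence between them is
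$$\sum_{t}I\big(\tau^{[k]}_{(t)};C_k\mid\tau^{[k]}_{(<t)}\big)\le I(C_k;\tau^{[k]}),$$
where $t$ ranges over the prover's turns. Acceptance has probability one under the first distribution and at most $2^{-\lambda}$ under the second. By data processing, the divergence is at least $\lambda$.

For the second inequality, privacy gives, for each set $\mathcal T$ of size $T$,
$$H(\tau^{[k]}\mid C_J)\ge H(\tau^{[k]}_{\mathcal T}\mid C_J)=H(\tau^{[k']}_{\mathcal T}\mid C_J).$$
By Han's inequality, the average of the last term over $\mathcal T$ is at least $\theta H(\tau^{[k']}\mid C_J)$. ∎

For $0\le j<K$, put $E_j=H(\tau^{[j+1]}\mid C_{[j]})$ and $\iota_j=I(C_{j+1};C_{[j]})$. Put $E_K=0$. Lemma 2 gives
$$E_j=I(C_{j+1};\tau^{[j+1]}\mid C_{[j]})+H(\tau^{[j+1]}\mid C_{[j+1]})\ \ge\ \lambda-\iota_j+\theta E_{j+1}.$$
Since $c\ge E_0$ and $\iota_0=0$,
$$c\ge(1+\sigma)\lambda-\sum_{j=1}^{K-1}\theta^j\iota_j. \tag{10}$$

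Average (10) over all orderings of the users. The averaged $\iota_j$ are nondecreasing in $j$, and their sum is $\sum_kH(C_k)-H(C)\le\Gamma$. The weights $\theta^j$ are nonincreasing. By Chebyshev's sum inequality, the subtracted term is at most $\sigma\Gamma/(K-1)$. Lemma 2 also gives $c\ge\lambda$, and (2) follows.

**Achievability.** First take independent uniform keys. If $T=N$, verifier 1 sends $C_j\oplus C_1$ for $j=2,\dots,K$, and the prover returns $C_1$. With $\lambda$-bit keys this costs $K\lambda=(1+\sigma)\lambda$.

Let $T<N$. Retrieving a secret and then returning it would cost $\lambda$ bits too many. Instead, the prover downloads part of the PIR answers and uploads the rest.

Put $L=N^K$ and $D=(1+\sigma)L$. Appendix B recalls the $T$-private scheme of [8] for $K$ messages of $L$ symbols, over a field of characteristic two. For each desired index and each query tuple that can occur, it has the following properties.

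1. Server $n$ returns a vector $a_n$ of $D/N$ linear forms in the messages. The $D$ forms in $a=(a_1,\dots,a_N)$ are linearly independent.
2. The desired message is $\Lambda a$ for a matrix $\Lambda$ known to the client.
3. Each server has $L/N$ marked positions, such that $\Lambda a$ and the unmarked entries determine $a$.

The marked positions depend on the index, so we replace them by a choice that works for every index. Let $U_n$ be a matrix of indeterminates with $(D-L)/N$ rows and $D/N$ columns. Consider the linear map
$$a\mapsto(U_1a_1,\dots,U_Na_N,\Lambda a). \tag{11}$$
Its determinant is a nonzero polynomial: by property 3, it does not vanish when each $U_n$ selects the unmarked positions. Only finitely many matrices $\Lambda$ occur. Over a large enough extension field $\mathbb F$, we can thus fix the $U_n$ so that (11) is always invertible. Complete each $U_n$ to an invertible matrix by adding $L/N$ rows, which form a matrix $U'_n$.

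1) *Key distribution phase.* Each key consists of $t=\lceil\lambda/(L\log|\mathbb F|)\rceil$ independent uniform blocks in $\mathbb F^L$. The verifiers receive all the keys.

2) *Authentication phase.*

**S1:** User $k$ sends PIR queries for message $k$. The same queries serve all $t$ blocks.

**S2:** For each block, verifier $n$ computes $a_n$ from the keys and sends $U_na_n$.

**S3:** The prover knows $\Lambda a$, which is his own key block. He inverts (11) and sends $U'_na_n$ to verifier $n$.

**S4:** Each verifier checks the values that it received.

**S5:** Using Appendix A, the verifiers accept if all checks passed and the query tuple can occur for some user.

*Completeness* follows from the invertibility of (11).

*Soundness.* An impossible query tuple is always rejected. For any other tuple, $a$ is uniform by property 1. The $tL$ symbols required in S3 are therefore uniform given those sent in S2. An attacker succeeds with probability $|\mathbb F|^{-tL}\le2^{-\lambda}$.

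*Privacy.* The messages on link $n$ are functions of the keys and the query $Q_n$. Any $T$ queries hide $k$, and S5 reveals only that the prover is accepted.

*Cost.* Steps S1 and S5 cost $O(1)$ bits. Steps S2 and S3 cost $tD\log|\mathbb F|=(1+\sigma)\lambda+O(1)$ bits.

For general $\Gamma$, let $\lambda_0=\min\{\lambda,\lfloor\Gamma/(K-1)\rfloor\}$. Give all users a common uniform $\lambda_0$-bit string, which the prover must send to verifier 1. In addition, run the protocol above with parameter $\lambda-\lambda_0$. The deficiency is $(K-1)\lambda_0\le\Gamma$, and the soundness error is at most $2^{-\lambda}$. The cost is $\lambda+\sigma(\lambda-\lambda_0)+O(1)$. ∎

### 4.4 Proof of Theorem 3 (asymptotic regime, secret keys)

**Converse.** By privacy, $(\tau^{[1]}_{\mathcal T},C_1)$ has the distribution of $(\tau^{[2]}_{\mathcal T},C_1)$. By the secrecy assumption, the two components of the latter pair are independent. Therefore
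$$H(\tau^{[1]}\mid C_1)\ge H(\tau^{[1]}_{\mathcal T}\mid C_1)=H(\tau^{[1]}_{\mathcal T}).$$
Averaging over $\mathcal T$ and using Han's inequality gives $H(\tau^{[1]}\mid C_1)\ge\theta H(\tau^{[1]})$. By Lemma 2,
$$\lambda\le I(C_1;\tau^{[1]})\le(1-\theta)H(\tau^{[1]})\le(1-\theta)c.$$

**Achievability.** Fix distinct elements $\alpha_1,\dots,\alpha_N$ of a field $\mathbb F$ of characteristic two.

1) *Key distribution phase.* Each key consists of $\lceil\lambda/((N-T)\log|\mathbb F|)\rceil$ independent uniform blocks in $\mathbb F^{N-T}$. The verifiers receive all the keys. For one block position, let $W\in\mathbb F^{K(N-T)}$ list the blocks of all users. Let $e_{k,i}$ be the unit vector for symbol $i$ of user $k$.

2) *Authentication phase.*

**S1:** User $k$ draws a uniform vector polynomial $q$ of degree less than $T$. To verifier $n$ he sends
$$Q_n=q(\alpha_n)+\sum_{i=1}^{N-T}\alpha_n^{T+i-1}e_{k,i}.$$

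**S2:** For each block, the CA draws a fresh uniform polynomial $r$ of degree less than $T$, and gives $r(\alpha_n)$ to verifier $n$.

**S3:** Verifier $n$ computes $a_n=\langle Q_n,W\rangle+r(\alpha_n)$. The first $T$ verifiers send their values to the prover.

**S4:** The $a_n$ are evaluations of a polynomial of degree less than $N$ whose top $N-T$ coefficients are the prover's key block. He interpolates it and sends $a_n$ to each verifier $n>T$, which checks it.

**S5:** Using Appendix A, the verifiers accept if all checks passed and the queries have the form in S1 for an undeleted user.

Each block costs $N$ symbols, which gives the stated cost. Completeness is immediate. Any $T$ queries are uniform, and each $a_n$ is determined by the data and query of verifier $n$. This proves privacy.

Whatever queries are sent, the values in S3 are fresh and uniform. In an honest session, the remaining messages are functions of these values, the prover's coins and his own key. Hence the other keys stay secret.

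Finally, a query tuple of the form in S1 determines its user $k$. Given the values in S3, the possible responses are in bijection with the possible values of $C_k$, and only the correct one passes. Each session therefore gives an attacker at most one equality test on one key. The keys that he does not hold are independent and uniform, with at least $\lambda$ bits each. The probability that any of $s$ tests succeeds on one of them is at most $s2^{-\lambda}$. ∎

## 5 Comparison and concluding remarks

### 5.1 Comparison

The distributed protocol DMS-FR of [1] retrieves a symbol by symmetric PIR and then uploads a secret of the same length. It spends at least $1+N/(N-1)$ bits per soundness bit. The protocol of Theorem 3 with $T=1$ approaches $N/(N-1)$, which is optimal under the assumptions of that theorem. It also supports deletion in every session, but it needs $O(1)$ bits of communication between the verifiers.

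Correlation behaves differently in the two regimes. Without deletion, each bit of deficiency saves $\sigma/(K-1)$ bits of communication, until the cost reaches $\lambda$. When colluding users must be deleted, Theorem 1 shows that $\kappa$-bit keys shrink the underlying database only by a factor $\Theta(\log\kappa)$.

With one verifier and an empty query, a protocol of Section 2.1 is a one-time broadcast of a secret to the undeleted users. Corollary 2(a) therefore also applies to unconditionally secure broadcast encryption.

### 5.2 The order of the messages

Lemma 1 uses neither privacy nor the three-move format. The reduction to PIR needs the queries to remain private when the verifiers hold data generated for other keys. In the model of [1] this is automatic, because the prover speaks first.

The situation changes if the verifiers may speak first and the CA sends them fresh correlated tables. Let $T<N$, and let the keys be independent and uniform in a field with between $8K$ and $16K$ elements. The CA gives verifier $n$ a uniform element $s_n$ and a table $g_n$, and gives verifier 1 a uniform secret $S$. With $s=\sum_ns_n$, the tables are uniform subject to
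$$\sum_ng_n(C_k+s)=S\qquad\text{for all undeleted }k.$$
The prover collects the $s_n$, sends $C_k+s$ to every verifier, and returns the sum of the table entries that he receives.

Any $N-1$ verifiers see uniform tables and a uniform point. An attacker must guess $S$ or an undeleted key. This application of one-time tables [22] costs $O(N\log K)$ bits. Extending Corollary 1 to this message order would thus require PIR with logarithmic communication.

### 5.3 Open problems

We do not know whether Theorem 1 extends to arbitrary interaction when all verifiers hold the same data. In that setting, privacy is guaranteed only while the prover's key agrees with those data. It also remains open to remove the factor $\log^2\kappa$ from the two-sided bound, and to treat queries that are only statistically private.

## Appendix A: The joint decision

We use a one-time truth table [22]. Verifier $n$ holds $z_n$, which consists of its query and the result of its check. Encode $z_n$ as a bit string of length $O(1)$. The verifiers must evaluate a Boolean function $\phi(z_1,\dots,z_N)$.

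The CA gives verifier $n$ a uniform mask $\rho_n$ and an additive share of the truth table of
$$(x_1,\dots,x_N)\mapsto\phi(x_1\oplus\rho_1,\dots,x_N\oplus\rho_N).$$
Each verifier announces $x_n=z_n\oplus\rho_n$ to the others. It then sends verifier 1 its share of the entry at $(x_1,\dots,x_N)$. These shares sum to $\phi(z)$.

For a coalition of fewer than $N$ verifiers, the other announcements are uniform. The other shares of the entry are uniform subject to that sum. So the coalition learns nothing beyond its own inputs and $\phi(z)$. The communication is $O(1)$ bits.

## Appendix B: The retrieval scheme of Sun and Jafar

We recall the scheme of [8] and verify the properties used in Section 4.3. Let $k$ be the desired index, and let the field be large enough for the MDS codes below.

For each nonempty $J\subseteq[K]$, each server has
$$n_J=(N-T)^{|J|-1}T^{K-|J|}$$
slots of type $J$. For such a slot, the query lists one linear form in each message indexed by $J$, and the server returns their sum. Each server has $(N^K-T^K)/(N-T)=D/N$ slots. Mark the $N^{K-1}=L/N$ slots whose type contains $k$.

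For each message, the client independently draws a uniform ordered basis of its space of linear forms. The $L$ marked slots receive the basis forms of message $k$, one each.

For each nonempty $J$ with $k\notin J$, fix an MDS code of dimension $Nn_J$. Its coordinates are the slots of types $J$ and $J\cup\{k\}$, and it is systematic on those of type $J$. For every $i\in J$, encode $Nn_J$ unused basis forms of message $i$ with this code, and place the results in these slots. In total, this uses $TN^{K-1}\le L$ basis forms of each undesired message.

Any $T$ servers hold $T(n_J+n_{J\cup\{k\}})=Nn_J$ coordinates of each code, which form an information set. For every message, desired or not, they therefore see a uniform list of $TN^{K-1}$ linearly independent forms. The lists are independent across messages, which proves privacy.

The unmarked answers are linearly independent, because they use distinct basis forms. Through the codes, they determine the undesired part of every marked answer. Subtracting that part leaves the values of a basis of forms in message $k$. Properties 1–3 follow.
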